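# Calmness of constraint systems: removable sets and the role of the Abadie condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study calmness of finite-dimensional systems $g(x)\in\Lambda$ with $g$ continuously differentiable. For closed convex $\Lambda$, calmness is characterized by a uniform first-order condition at nearby boundary points of the feasible set. Let $k\ge2$ be the dimension of the linearized cone. We prove that the condition need not be tested on a closed set of zero $(k-1)$-dimensional Hausdorff measure, provided that feasible points outside this set accumulate at the reference point. The dimension bound is sharp. In particular, for a convex polyhedron, the Abadie condition can be deleted from a calmness criterion of Henrion and Outrata unless the reference point is isolated or the linearized cone is a line. For unions of polyhedra we show that their criterion is false as published, and we prove a piecewise version with the same relaxations. Smooth semi-infinite systems are also treated.

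**Key words.** Calmness – error bounds – Abadie constraint qualification – disjunctive constraints – removable sets

## 1. Introduction

A multifunction $M$ is *calm* at a point $(\bar y,\bar x)$ of its graph if there is $\kappa>0$ such that $d_{M(\bar y)}(x)\le\kappa\|y-\bar y\|$ for all $(y,x)$ in the graph near $(\bar y,\bar x)$. We consider constraint set mappings

$$M(y)=\{x\in\mathbb R^n\mid g(x)+y\in\Lambda\},\qquad S:=M(0),\tag{1}$$

with $g$ continuous and $\Lambda$ closed. Here calmness at $(0,\bar x)$ is equivalent to the local error bound

$$d_S(x)\le\kappa\, d_\Lambda(g(x))\quad\text{for all }x\text{ near }\bar x,\tag{2}$$

see [8, Sect. 1]. This property underlies exact penalization, multiplier rules and the calculus of normal cones.

Let $g\in\mathcal C^1(\mathbb R^n,\mathbb R^m)$ and $A:=\nabla g(\bar x)$, and let $\Lambda$ be a union of convex polyhedra $\Lambda_1,\dots,\Lambda_p$. The main criterion of Henrion and Outrata [8, Theorem 2] asserts that $M$ is calm at $(0,\bar x)$ under two assumptions:

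- **(H1)** The Abadie constraint qualification (ACQ) holds: $T_S(\bar x)=\{h\mid Ah\in T_\Lambda(g(\bar x))\}$.
- **(H2)** $N_{\Lambda_j}(g(z))\cap\ker A^T=\{0\}$ for all $z\in(\operatorname{bd}S)\setminus\{\bar x\}$ near $\bar x$ and all $j$ with $g(z)\in\Lambda_j$.

Thus degeneracy is allowed at one boundary point, and ACQ is required there in exchange.

Many other sufficient conditions have been found since. They include constant rank conditions [1, 15], second-order conditions [5] and directional quasi-normality [2, 3]. For convex $\Lambda$ and related classes there are also exact criteria. Those of Heerda and Kummer [6] and of Li, Meng and Yang [9] involve all nearby infeasible points. Closest to our work are the characterizations of Zheng and Ng [17] for subsmooth multifunctions, which involve *all* nearby boundary points of $S$, including $\bar x$; see [14] for primal versions. For convex multifunctions, smaller test sets for global error bounds appear in [16]. We know of no criterion for nonconvex systems that leaves a set of boundary points untested.

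The aim of this paper is to determine how large such a set may be. Let $k$ be the dimension of the linearized cone. Our results are the following.

1. For convex $\Lambda$ and $k\ge2$, any closed set $Z$ with $\mathcal H^{k-1}(Z)=0$ may be left untested, provided that $S\setminus Z$ accumulates at $\bar x$. No ACQ is needed, and the resulting criterion is necessary and sufficient (Theorems 1 and 2). Sets of dimension $k-1$ cannot in general be left untested (Example 4).
2. For $p=1$, (H2) alone implies calmness unless $\bar x$ is isolated in $S$ or the linearized cone is a line (Theorem 3).
3. For $p\ge2$, (H1) and (H2) do *not* imply calmness (Example 1). Theorem 2 gives a valid criterion for unions of closed convex sets by imposing its assumptions piece by piece. If the boundary condition holds for each piece at all nearby boundary points other than $\bar x$, Theorem 3 characterizes calmness of the union.

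Section 3 contains these results, ordered by the type of constraint. Section 4 concerns normal cones. It also shows that the calculus rule deduced in [8] from (H1) and (H2) remains true.

## 2. Notation

Norms in $\mathbb R^n$ are Euclidean, and $\mathbb B(x,r)$ is a closed ball. We write $T_C(x)$ for the contingent cone, $\hat N_C(x)$ for its polar and $N_C(x)$ for the limiting normal cone. The following facts about a closed set $C$ are standard [12].

- **(F1)** If $z$ is a nearest point of $C$ to $x\notin C$, then $z\in\operatorname{bd}C$, $x-z\in\hat N_C(z)$, and $d_C(z+t(x-z))=t\|x-z\|$ for $t\in[0,1]$.
- **(F2)** If $h\in\hat N_C(z)$, then $t^{-1}d_C(z+th)\to\|h\|$ as $t\downarrow0$.
- **(F3)** If $g\in\mathcal C^1$, $g(z)\in C$ and $N_C(g(z))\cap\ker\nabla g(z)^T=\{0\}$, then $N_{g^{-1}(C)}(z)\subseteq\nabla g(z)^TN_C(g(z))$ [12, Theorem 6.14].

By $\mathcal H^s$ we denote Hausdorff measure, $\mathcal H^0$ being counting measure. Orthogonal projections do not increase $\mathcal H^s$. An $\mathcal H^s$-null subset of an $s$-dimensional space has a dense complement [4].

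Given $\bar x$, we call a closed set $Z$ **$k$-negligible** if $k=0$, or if $k\ge1$ and

$$\mathcal H^{k-1}\big((Z\setminus\{\bar x\})\cap U\big)=0$$

for some neighborhood $U$ of $\bar x$. The set $\{\bar x\}$ is $k$-negligible for every $k$. So is every closed finite union of $\mathcal C^1$ manifolds of dimension at most $k-2$.

Following [10], a function $f$ is *approximately convex at $\bar x$* if for each $\varepsilon>0$ there is $\delta>0$ with

$$f(tx+(1-t)x')\le tf(x)+(1-t)f(x')+\varepsilon t(1-t)\|x-x'\|\tag{3}$$

for all $x,x'\in\mathbb B(\bar x,\delta)$ and $t\in[0,1]$.

## 3. Characterization of calmness

Until the end of Section 3.1, $f:\mathbb R^n\to[0,\infty)$ is continuous, Lipschitz near $\bar x$ and approximately convex at $\bar x$, with $f(\bar x)=0$. We put $S:=f^{-1}(0)$ and

$$f^\downarrow(z;h):=\liminf_{t\downarrow0}t^{-1}f(z+th)\quad(z\in S),\qquad L:=\{h\mid f^\downarrow(\bar x;h)=0\}.$$

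We say that $f$ has a local error bound at $\bar x$ if $d_S\le\kappa f$ near $\bar x$ for some $\kappa>0$.

**Lemma 1.** *The function $f^\downarrow(\bar x;\cdot)$ is sublinear, and $f(\bar x+h)=f^\downarrow(\bar x;h)+o(\|h\|)$. In particular, $L$ is a closed convex cone containing $T_S(\bar x)$. Moreover, for each $\varepsilon>0$ there is $\delta>0$ such that, for all $z\in S\cap\mathbb B(\bar x,\delta)$,*

$$f(z+t(x-z))\le tf(x)+\varepsilon t\|x-z\|\quad\forall x\in\mathbb B(\bar x,\delta),\ t\in[0,1],\tag{4}$$

$$f(z+h)\le\varepsilon\|h\|\quad\forall h\in L\cap\mathbb B(0,\delta).\tag{5}$$

*Proof.* Inequality (4) follows from (3). With $z=\bar x$ it gives

$$s^{-1}f(\bar x+sh)\le t^{-1}f(\bar x+th)+\varepsilon\|h\|$$

for $0<s<t$ and $t$ small. Hence the lower limit defining $f^\downarrow(\bar x;h)$ is a limit. It is positively homogeneous in $h$, and it is convex by (3). Since $f$ is Lipschitz near $\bar x$, the convergence is uniform on the unit sphere. This proves the first assertions.

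For (5), choose $r>0$ such that $f$ has a Lipschitz modulus $\ell$ on $\mathbb B(\bar x,2r)$ and (4) holds on that ball with $\varepsilon/3$. We may also require $f(\bar x+h)\le\varepsilon r/3$ for all $h\in L$ with $\|h\|=r$. Take $\delta\le r$ with $\ell\delta\le\varepsilon r/3$. For $z$ and $h\neq0$ as in (5), the point $x:=z+rh/\|h\|$ satisfies $f(x)\le2\varepsilon r/3$. Now (4), with $\varepsilon/3$ and $t=\|h\|/r$, yields (5). □

The next lemma is a variant of the Lyusternik–Graves iteration in which the steps are confined to a cone. Let $W\subseteq\mathbb R^n$ be a subspace and let $\eta\in(0,1]$. For a unit vector $a\in W$, let $P_a$ be the orthogonal projection of $\mathbb R^n$ onto $W_a:=W\cap a^\perp$, and put

$$C_a:=\{u+\eta^{-1}\|u\|a\mid u\in W_a\}.$$

**Lemma 2.** *Let $\Gamma\subseteq\mathbb R^n$ be closed, $z_0\in\Gamma$ and $r>0$. Assume that*

$$d_\Gamma(z+h)\le\tfrac{\eta}{4}\|h\|\quad\forall z\in\Gamma\cap\mathbb B(z_0,r),\ \forall h\in C_a\cap\mathbb B(0,r).\tag{6}$$

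*Then, for each $x$ with $\|P_a(x-z_0)\|\le\eta r/5$, there is $z\in\Gamma$ such that*

$$P_az=P_ax,\qquad\|z-z_0\|\le5\eta^{-1}\|P_a(x-z_0)\|.$$

*Proof.* Given $z_l\in\Gamma$, put $u_l:=P_a(x-z_l)$ and $h_l:=u_l+\eta^{-1}\|u_l\|a$. Let $z_{l+1}$ be a nearest point of $\Gamma$ to $z_l+h_l$. We have $\|h_l\|\le2\eta^{-1}\|u_l\|$ and $u_{l+1}=P_a(z_l+h_l-z_{l+1})$. As long as (6) applies, it follows that

$$\|u_{l+1}\|\le\tfrac12\|u_l\|,\qquad\|z_{l+1}-z_l\|\le\tfrac52\eta^{-1}\|u_l\|.$$

By induction, $\|z_l-z_0\|\le5\eta^{-1}\|u_0\|\le r$ and $\|h_l\|\le r$, so (6) applies at every step. The limit of the $z_l$ has the required properties. □

### 3.1. Calmness of a single nonsmooth inequality

The following theorem is the basis of all later results. Its proof combines the projection argument of [13] and [8, Theorem 1] with a classical device of removability theorems: almost all members of a family of parallel slices miss a small set. The difficulty is that these slices must also be shown to meet $S$.

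**Theorem 1.** *Let $f$ be as above, let $k:=\dim L$, and let $Z$ be any closed $k$-negligible set. Then $f$ has a local error bound at $\bar x$ if and only if the following conditions hold:*

1. *Each connected component of $L\setminus\{0\}$ meets $T_{S\setminus Z}(\bar x)$.*
2. *There is $\rho>0$ such that $f^\downarrow(z;h)\ge\rho\|h\|$ for all $z\in(\operatorname{bd}S)\setminus(Z\cup\{\bar x\})$ near $\bar x$ and all $h\in\hat N_S(z)$.*

*For $k\ge2$, condition 1 just says that $\bar x$ is an accumulation point of $S\setminus Z$.*

*Proof.* Let $\bar x=0$. We may intersect $Z$ with a small closed ball around $0$ and add the point $0$ to it. We may therefore assume that $0\in Z$, that $Z=\{0\}$ if $k=1$, and that $\mathcal H^{k-1}(Z)=0$ if $k\ge2$.

Suppose that $k\ge2$. Then $L\setminus\{0\}$ is connected and contains all nonzero tangent vectors to $S\setminus Z$ at $0$. This proves the last assertion. Put $W:=\operatorname{span}L$. Choose a unit vector $v$ in the relative interior of $L$ and $\eta\in(0,1]$ such that $W\cap\mathbb B(v,2\eta)\subseteq L$. Let $V$ be the set of unit vectors in $W\cap\mathbb B(v,\eta)$. Then

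$$C_a\subseteq L\quad(a\in V),\qquad C_v\subseteq\mathbb R_+V.\tag{7}$$

Indeed, each nonzero element of $C_a$ is a positive multiple of $a+\eta e$ for a unit vector $e\in W_a$. This vector lies within $2\eta$ of $v$ and makes the angle $\arctan\eta\le\eta$ with $a$. Since $\dim W_a=k-1$, we also have that

$$W_a\setminus P_a(Z)\ \text{ is dense in }W_a\quad(a\in V).\tag{8}$$

**Necessity.** Let $d_S\le\kappa f$ near $0$. By (F2), condition 2 holds with $\rho=1/\kappa$. By Lemma 1, $d_S(th)=o(t)$ for $h\in L$, so $T_S(0)=L$. This gives condition 1 for $k\le1$.

For $k\ge2$, use (5) with $\varepsilon=\eta/(4\kappa)$, together with (7). They show that (6) holds for $\Gamma=S$, $z_0=0$, $a=v$ and all small $r$. By Lemma 2, $P_v(S\cap\mathbb B(0,r))$ is a neighborhood of $0$ in $W_v$. In view of (8), $S\cap\mathbb B(0,r)$ is not contained in $Z$. Thus condition 1 holds.

**Sufficiency for $k\ge2$.** Put $\kappa_1:=12/(\rho\eta)$ and $\varepsilon:=\eta/(8\kappa_1)$. Then

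$$\varepsilon\le\rho/2,\qquad2\varepsilon/\rho\le\eta/4,\qquad\kappa_1\varepsilon\le1/2,\qquad2\kappa_1\varepsilon=\eta/4.$$

Choose $\delta>0$ such that (4) and (5) hold and condition 2 applies throughout $\mathbb B(0,\delta)$.

*Step 1: an error bound near each point outside $Z$.* Let $z\in S\setminus Z$ with $\|z\|<\delta$. Choose $r>0$ with $\mathbb B(z,2r)\subseteq\mathbb B(0,\delta)\setminus Z$. For $x\in\mathbb B(z,r)\setminus S$, a nearest point $z'$ of $S$ to $x$ lies in $\mathbb B(z,2r)$. By (F1), condition 2 and (4),

$$\rho\|x-z'\|\le f^\downarrow(z';x-z')\le f(x)+\varepsilon\|x-z'\|.$$

Consequently,

$$d_S(x)\le2\rho^{-1}f(x)\quad\forall x\in\mathbb B(z,r).\tag{9}$$

*Step 2: slices through such a point.* Keep $z$ and $r$, and let $a\in V$. By (5), (7) and (9), assumption (6) holds for $\Gamma=S$, every $z_0\in S\cap\mathbb B(z,r/3)$ and every radius at most $r/3$. Lemma 2 with $z_0=z$ shows that

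$$P_a(S\cap\mathbb B(z,s))\ \text{ is a neighborhood of }P_az\text{ in }W_a\quad\forall s>0.\tag{10}$$

Next, let $E:=z+\ker P_a$ and let $x\in E$ be close to $z$. Apply Lemma 2 with $z_0$ a nearest point of $S$ to $x$. It yields a point of $S\cap E$ within $5\eta^{-1}d_S(x)$ of $z_0$. Together with (9), this gives

$$d_{S\cap E}(x)\le(1+5\eta^{-1})d_S(x)\le\kappa_1f(x)\quad\text{for all }x\in E\text{ near }z.\tag{11}$$

*Step 3: slices which miss $Z$.* Let $a\in V$, and let $E$ be a translate of $\ker P_a$ such that $E\cap Z=\emptyset$ and $S\cap E\cap\mathbb B(0,\delta/4)\ne\emptyset$. We claim that

$$d_{S\cap E}(x)\le2\kappa_1f(x)\quad\forall x\in E\cap\mathbb B(0,\delta/4).\tag{12}$$

Let $z$ be a nearest point of $S\cap E$ to $x$. Then $\|z\|\le3\delta/4$ and $z\notin Z$. For small $t>0$, (F1), (11) and (4) give

$$t\|x-z\|=d_{S\cap E}(z+t(x-z))\le\kappa_1t\big(f(x)+\varepsilon\|x-z\|\big).$$

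Since $\kappa_1\varepsilon\le1/2$, (12) follows.

*Step 4: passing across $Z$.* Let $\Gamma:=\operatorname{cl}(S\setminus Z)$. By condition 1, $0\in\Gamma$. We show that $\Gamma$ satisfies (6) with $z_0=0$, the direction $v$ and the radius $\delta/10$.

Take $z\in\Gamma$ and $h\in C_v\setminus\{0\}$, both of norm at most $\delta/10$. By (7), $h\in L$ and $a:=h/\|h\|\in V$. Approximate $z$ by points of $S\setminus Z$, and apply (10) and (8) at these points. This produces $z_l\in S$ with $z_l\to z$ and $P_az_l\notin P_a(Z)$.

The slice $E_l:=z_l+\ker P_a$ misses $Z$, so $S\cap E_l\subseteq\Gamma$. It contains $z_l$ and $z_l+h$, which lie in $\mathbb B(0,\delta/4)$ for large $l$. By (12) and (5),

$$d_\Gamma(z_l+h)\le2\kappa_1f(z_l+h)\le2\kappa_1\varepsilon\|h\|=\tfrac\eta4\|h\|.$$

Letting $l\to\infty$ proves (6).

*Step 5: conclusion.* Let $\|x\|<\eta\delta/50$. By Step 4 and Lemma 2, the slice $x+\ker P_v$ meets $S\cap\mathbb B(0,\delta/10)$. If $P_vx\notin P_v(Z)$, then this slice misses $Z$, and (12) yields

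$$d_S(x)\le\frac{24}{\rho\eta}\,f(x).\tag{13}$$

Such points $x$ are dense by (8). By continuity, (13) holds on a neighborhood of $0$.

**Sufficiency for $k\le1$.** If $k=0$, Lemma 1 gives $f(x)\ge c\|x\|\ge c\,d_S(x)$ near $0$ for some $c>0$.

If $k=1$, then $L$ is a ray or a line, and condition 1 gives $T_S(0)=L$. Hence $\hat N_S(0)\cap L=\{0\}$. By compactness, the inequality in condition 2 also holds at $z=0$ after decreasing $\rho$. The argument of Step 1, with $\varepsilon=\rho/2$, now applies at $z=0$ with no exceptional set. □

Theorem 1 implies that the error bound cannot fail on a small part of $S$ only.

**Corollary 1.** *Let $k\ge2$, and suppose that $f$ has no local error bound at $\bar x$. For $\kappa>0$, let $Z^\kappa$ consist of those $z\in S$ having no neighborhood on which $d_S\le\kappa f$. Then either $Z^\kappa$ contains all points of $S$ near $\bar x$, or $\mathcal H^{k-1}(Z^\kappa\cap U)>0$ for every neighborhood $U$ of $\bar x$.*

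*Proof.* The set $Z^\kappa$ is closed and contains $\bar x$. By (F2), condition 2 holds outside it. If both alternatives failed, Theorem 1 would give a local error bound. □

### 3.2. Calmness of differentiable constraints modeled by a finite union of convex sets

We return to (1), with $g\in\mathcal C^1(\mathbb R^n,\mathbb R^m)$ and $\Lambda=\bigcup_{j=1}^p\Lambda_j$, where each $\Lambda_j$ is closed and convex. Pieces not containing $g(\bar x)$ play no role locally, so we assume that $g(\bar x)\in\Lambda_j$ for all $j$. Let $M_j$ be the mapping (1) for $\Lambda_j$, and put

$$S_j:=M_j(0),\qquad f_j:=d_{\Lambda_j}\circ g,\qquad L_j:=\{h\mid Ah\in T_{\Lambda_j}(g(\bar x))\},\qquad k_j:=\dim L_j.$$

We first show that [8, Theorem 2] fails for unions, even for one complementarity constraint and one inequality.

**Example 1.** Let $\bar x=0\in\mathbb R^2$ and

$$g(x)=(2x_2^2-x_1^4,\ x_2,\ x_2-x_1^2),$$

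$$\Lambda_1=\mathbb R_-\times\{0\}\times\mathbb R_-,\qquad\Lambda_2=\mathbb R_-\times\mathbb R_+\times\{0\}.$$

Then $S=S_1=\mathbb R\times\{0\}$ and $S_2=\{0\}$. Since $Ah=(0,h_2,h_2)$, we have $L_1=L_2=\mathbb R\times\{0\}$, so (H1) holds.

For $t\ne0$, the point $g(t,0)=(-t^4,0,-t^2)$ belongs to $\Lambda_1$ only. The normal cone there is $\{0\}\times\mathbb R\times\{0\}$, and $A^T\lambda=(0,\lambda_2+\lambda_3)$. So (H2) holds as well. However,

$$d_S(t,t^2)=t^2,\qquad d_\Lambda(g(t,t^2))\le t^4.$$

Hence $M$ is not calm at $(0,0)$.

The proof in [8] discards the pieces that are inactive at a boundary point $z$, using formula (16) of that paper. This is legitimate only on a neighborhood of $z$, which may shrink as $z\to\bar x$. The case $p=1$ is not affected.

The next theorem treats the pieces separately, as is done for other criteria in [11, 15].

**Theorem 2.** *For each $j$, let $Z_j$ be a closed $k_j$-negligible set. Then $M_j$ is calm at $(0,\bar x)$ if and only if the following conditions hold:*

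1. *Each connected component of $L_j\setminus\{0\}$ meets $T_{S_j\setminus Z_j}(\bar x)$. For $k_j\ge2$ this means that $S_j\setminus Z_j$ accumulates at $\bar x$.*
2. *There is $\rho>0$ such that, for all $z\in(\operatorname{bd}S_j)\setminus(Z_j\cup\{\bar x\})$ near $\bar x$,*
$$d_{T_{\Lambda_j}(g(z))}(Ah)\ge\rho\|h\|\quad\forall h\in\hat N_{S_j}(z).$$

*If both conditions hold for every $j$, then $M$ is calm at $(0,\bar x)$.*

*Condition 2 is satisfied whenever there is $\sigma>0$ such that, at the same points $z$,*

$$\|A^T\lambda\|\ge\sigma\|\lambda\|\quad\forall\lambda\in N_{\Lambda_j}(g(z)).\tag{14}$$

*If $\Lambda_j$ is a polyhedron, such a $\sigma$ exists if and only if, at these points,*

$$N_{\Lambda_j}(g(z))\cap\ker A^T=\{0\}.\tag{15}$$

*Proof.* The mapping $x\mapsto g(x)-Ax$ is Lipschitz with modulus $\varepsilon/2$ on a small ball around $\bar x$. On that ball,

$$\|g(tx+(1-t)x')-tg(x)-(1-t)g(x')\|\le\varepsilon t(1-t)\|x-x'\|.$$

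As $d_{\Lambda_j}$ is convex and 1-Lipschitz, $f_j$ satisfies (3). By [12, Example 8.53],

$$f_j^\downarrow(z;h)=d_{T_{\Lambda_j}(g(z))}(\nabla g(z)h)\quad(z\in S_j).$$

Thus the cone $L$ associated with $f_j$ is $L_j$. Replacing $\nabla g(z)$ by $A$ changes the right-hand side by at most $\|\nabla g(z)-A\|\,\|h\|$. Hence condition 2 is equivalent to condition 2 of Theorem 1 for $f_j$, and the first assertion follows. The second follows from $d_S=\min_jd_{S_j}$ and $d_\Lambda\circ g=\min_jf_j$.

Now assume (14), and let $z$ be so close to $\bar x$ that $\|\nabla g(z)-A\|\le\sigma/2$. Then $\|\nabla g(z)^T\lambda\|\ge\sigma\|\lambda\|/2$ on $N_{\Lambda_j}(g(z))$. By (F3), each nonzero $h\in\hat N_{S_j}(z)$ equals $\nabla g(z)^T\lambda$ for some $\lambda$ in this cone. Therefore

$$f_j^\downarrow(z;h)\ge\frac{\langle\lambda,\nabla g(z)h\rangle}{\|\lambda\|}=\frac{\|h\|^2}{\|\lambda\|}\ge\frac\sigma2\|h\|,$$

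which gives condition 2. The last assertion holds because a polyhedron has only finitely many normal cones. □

For $p=1$, assumptions (H1) and (H2) imply conditions 1 and 2 with $Z_1=\{\bar x\}$. Theorem 2 therefore contains the convex case of [8, Theorem 2].

Example 1 shows that condition 1 cannot be replaced by ACQ for the union. The next example shows that (15) cannot be restricted to the boundary of the union, even if every piece satisfies ACQ.

**Example 2.** Let $\bar x=0\in\mathbb R^3$, $\Lambda_1=\mathbb R_-\times\mathbb R^2$, $\Lambda_2=\mathbb R\times\{0\}\times\mathbb R_-$ and

$$g(x)=\big(x_3,\ x_3-x_1^4+2x_2^2,\ (x_1^2+x_2^2)(x_1^4-x_2^2)\big).$$

Then $S_1=\{x_3\le0\}$ and $S_2=\{x_3=x_1^4-2x_2^2,\ x_2^2\ge x_1^4\}$. We have $S_2\setminus\{0\}\subseteq\operatorname{int}S_1$, so $S=S_1$ and (H2) holds. Moreover, $T_{S_1}(0)=L_1$ and $T_{S_2}(0)=\{h_3=0\}=L_2$. At $x=(t,0,t^4)$, however, $d_S(x)=t^4$ and $d_\Lambda(g(x))\le t^6$.

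If $\bar x$ is the only exceptional point, one can say exactly what must replace ACQ for the union.

**Theorem 3.** *Assume that condition 2 of Theorem 2 holds for every $j$ with $Z_j=\{\bar x\}$. Then, for each $j$, exactly one of the following cases occurs:*

- *(a) $M_j$ is calm at $(0,\bar x)$.*
- *(b) $\bar x$ is isolated in $S_j$ and $L_j\ne\{0\}$.*
- *(c) $L_j=\mathbb Rv_j$ is a line and $T_{S_j}(\bar x)=\mathbb R_+v_j$.*

*Define*

$$\hat f_j(x):=\begin{cases}f_j(x)&\text{in case (a)},\\ \|x-\bar x\|&\text{in case (b)},\\ f_j(x)+\max\{0,\langle v_j,\bar x-x\rangle\}&\text{in case (c)}.\end{cases}$$

*Then $M$ is calm at $(0,\bar x)$ if and only if there is $\kappa>0$ such that*

$$\min_j\hat f_j(x)\le\kappa\min_jf_j(x)\quad\text{for all }x\text{ near }\bar x.\tag{16}$$

*Proof.* By Theorem 2, case (a) is equivalent to condition 1. That condition fails in cases (b) and (c), which exclude each other.

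Conversely, let condition 1 fail, so that $L_j\ne\{0\}$. If $T_{S_j}(\bar x)=\{0\}$, we are in case (b). Otherwise $T_{S_j}(\bar x)$ meets one component of $L_j\setminus\{0\}$ and misses another. Then $L_j$ is a line, and we are in case (c).

We claim that there are $c_1,c_2>0$ with

$$c_1\hat f_j\le d_{S_j}\le c_2\hat f_j\quad\text{near }\bar x.$$

In case (b) this is obvious. In case (a) it follows from calmness and the Lipschitz continuity of $f_j$.

In case (c), all $z\in S_j$ near $\bar x$ satisfy $\langle v_j,z-\bar x\rangle\ge0$. So the zero set of $\hat f_j$ coincides locally with $S_j$, and Lipschitz continuity gives the first inequality. The function $\hat f_j$ is approximately convex at $\bar x$, and its cone $L$ is $\mathbb R_+v_j$. It therefore satisfies condition 1 of Theorem 1 with $Z=\{\bar x\}$. It satisfies condition 2 because $\hat f_j\ge f_j$. Theorem 1 now gives the second inequality.

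Taking minima over $j$, we see that (2) and (16) are equivalent. □

**Remark 1.** For polyhedral pieces, (H2) implies the assumption of Theorem 3 if $p=1$, or if $S$ has no interior points near $\bar x$. For $p=1$, ACQ can thus be deleted from [8, Theorem 2] except in cases (b) and (c). Both cases occur, as the systems $\pm x_2+x_1^2\le0$ and $\pm x_2-x_1^3\le0$ show.

**Remark 2.** Condition (16) can hold although some piece is not calm. In Example 1, replace the first component of $g$ by $2x_2-x_1^2$. The first piece is still calm, and the second still falls under case (b). But now $|x_2|\le2f_2(x)$, while $f_1(x)\le c|x_2|$ near $0$ for some $c$. Hence (16) holds and $M$ is calm.

### 3.3. Calmness of finitely or infinitely many differentiable inequalities

Let $\Theta$ be a compact metric space, and let $\gamma:\mathbb R^n\times\Theta\to\mathbb R$ and $\nabla_x\gamma$ be continuous. Consider

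$$M(y):=\{x\mid\gamma(x,\theta)+y(\theta)\le0\ \ \forall\theta\in\Theta\},\qquad y\in\mathcal C(\Theta),$$

with the maximum norm on $\mathcal C(\Theta)$. For $z\in S:=M(0)$, put $I(z):=\{\theta\mid\gamma(z,\theta)=0\}$. Fix $\bar x\in S$ with $I(\bar x)\ne\emptyset$, and define

$$L:=\{h\mid\langle\nabla_x\gamma(\bar x,\theta),h\rangle\le0\ \ \forall\theta\in I(\bar x)\},\qquad k:=\dim L,$$

$$Z_\sigma:=\{z\in\operatorname{bd}S\mid d_{\operatorname{conv}\{\nabla_x\gamma(\bar x,\theta)\,\mid\,\theta\in I(z)\}}(0)\le\sigma\}\quad(\sigma\ge0).$$

The set $Z_\sigma$ is closed, because $I$ is upper semicontinuous on $S$.

**Theorem 4.** *Let $\sigma>0$; if $\Theta$ is finite, $\sigma=0$ is also allowed. Assume that $Z_\sigma$ is $k$-negligible and that each connected component of $L\setminus\{0\}$ meets $T_{S\setminus Z_\sigma}(\bar x)$. Then $M$ is calm at $(0,\bar x)$.*

*Proof.* For finite $\Theta$ we have $Z_0=Z_\sigma$ for small $\sigma>0$, so we may assume that $\sigma>0$. Calmness is equivalent to a local error bound for $f:=\max\{0,G\}$, where $G:=\max_\theta\gamma(\cdot,\theta)$. The functions $\gamma(\cdot,\theta)$ satisfy (3) uniformly in $\theta$, and hence so does $f$.

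For $z$ with $G(z)=0$, put $K(z):=\operatorname{conv}\{\nabla_x\gamma(z,\theta)\mid\theta\in I(z)\}$. By [12, Theorem 10.31], $G$ is locally Lipschitz and

$$G'(z;h)=\max_{\xi\in K(z)}\langle\xi,h\rangle.$$

In particular, $L$ is the cone associated with $f$.

Let $z\in(\operatorname{bd}S)\setminus Z_\sigma$ be close to $\bar x$. Then $\|\xi\|\ge\sigma/2$ for all $\xi\in K(z)$. Directions $h$ with $G'(z;h)<0$ are tangent to $S$. They are dense in the polar cone of $K(z)$, because $0\notin K(z)$. It follows that $\hat N_S(z)\subseteq\mathbb R_+K(z)$. For $h=s\xi$ with $s\ge0$ and $\xi\in K(z)$, we obtain

$$f^\downarrow(z;h)\ge\langle\xi,h\rangle\ge\tfrac\sigma2\|h\|.$$

Now Theorem 1 applies. □

The hypotheses of [8, Theorems 3 and 4] imply ACQ, and they imply that $Z_\sigma\subseteq\{\bar x\}$ near $\bar x$ for small $\sigma$. For infinite $\Theta$, the latter follows from compactness of the family of nonempty closed subsets of $\Theta$ in the Hausdorff metric. Both results are therefore contained in Theorem 4, which also dispenses with Lipschitz continuity of $\nabla_x\gamma$.

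In the following two examples, $\bar x=0$. The first has degenerate boundary points along a whole subspace.

**Example 3.** Let $x=(w,s)\in\mathbb R^k\times\mathbb R^2$ with $k\ge3$, and put $\varphi(w)=w_1^2+w_2^2$. Consider the four inequalities

$$\pm s_1+s_2^2-2\varphi(w)^2\le0,\qquad\pm s_2-\varphi(w)\le0.$$

Here $L=\mathbb R^k\times\{0\}$. A feasible point belongs to $Z_0$ only if both inequalities of one pair are active, and this forces $\varphi(w)=0$. Thus $Z_0=\{w_1=w_2=0,\ s=0\}$ has dimension $k-2$. The feasible points $(w,0)$ with $\varphi(w)>0$ accumulate at $0$. By Theorem 4, $M$ is calm.

Assumption (H2) fails along $Z_0$. The constant rank condition CRSC of [1] fails too: the four gradients have rank 2 at the origin and rank at least 3 where $\varphi>0$. Finally, the first two inequalities have opposite gradients at $0$, and both are violated at $w=(t,0,\dots,0)$, $s=(0,2t^2)$. Hence directional quasi-normality [2, 3] fails as well.

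The second example shows that the size of the exceptional set is sharp for every $k\ge2$.

**Example 4.** For $x=(w,s)\in\mathbb R^k\times\mathbb R$, consider

$$\pm s+w_1^4-w_2^2\le0.$$

Again $L=\mathbb R^k\times\{0\}$. The set $Z_0=\{s=0,\ w_2=\pm w_1^2\}$ is the union of two smooth manifolds of dimension $k-1$, and $S\setminus Z_0$ accumulates at $0$.

Moreover, ACQ holds at *every* feasible point. Where $(w_1,w_2)\ne0$, the active gradients are linearly independent. At the other feasible points, the tangent cone and the linearized cone both equal $L$.

Nevertheless, $M$ is not calm. At $x=(t,0,\dots,0)$ the constraint violation is $t^4$. Since $|w_2|\ge w_1^2$ on $S$, we have $d_S(x)\ge t^2/4$ for small $t>0$. Thus "zero $\mathcal H^{k-1}$-measure" cannot be weakened to "finite $\mathcal H^{k-1}$-measure" in Theorems 1, 2 and 4.

## 4. Application to nonsmooth calculus

Let $g\in\mathcal C^1(\mathbb R^n,\mathbb R^m)$. By [7, Theorem 4.1], calmness of (1) at $(0,\bar x)$ implies that

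$$N_S(\bar x)\subseteq A^TN_\Lambda(g(\bar x)).\tag{17}$$

Theorem 2 therefore yields (17) without an Abadie assumption and with an exceptional set for each piece.

In [8, Theorem 5], inclusion (17) was derived from (H1) and (H2) by way of calmness. Example 1 invalidates that derivation for unions, but the conclusion survives.

**Proposition 1.** *If $\Lambda$ is a finite union of convex polyhedra and (H1) and (H2) hold, then (17) holds.*

*Proof.* Let $\xi\in N_S(\bar x)\setminus\{0\}$. Choose $z_l\to\bar x$ in $\operatorname{bd}S$ and $\xi_l\in\hat N_S(z_l)$ with $\xi_l\to\xi$.

Suppose first that $z_l=\bar x$ for infinitely many $l$. By (H1), $\xi$ is a Fréchet normal at $0$ to $\{h\mid Ah\in K\}$, where $K:=T_\Lambda(g(\bar x))$. This system is polyhedral, hence calm [11]. Applying (17) to it gives $\xi\in A^TN_K(0)$. Since $\Lambda-g(\bar x)$ and $K$ coincide near $0$, we have $N_K(0)=N_\Lambda(g(\bar x))$.

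Otherwise, we may assume that $z_l\ne\bar x$ for all $l$. The cone $N_\Lambda(g(z_l))$ is contained in the union of the cones $N_{\Lambda_j}(g(z_l))$ with $g(z_l)\in\Lambda_j$. Only finitely many such cones occur. So (H2) provides $\sigma>0$ such that, for large $l$,

$$\|\nabla g(z_l)^T\lambda\|\ge\sigma\|\lambda\|\quad\forall\lambda\in N_\Lambda(g(z_l)).$$

By (F3), $\xi_l=\nabla g(z_l)^T\lambda_l$ with $\lambda_l\in N_\Lambda(g(z_l))$, and the sequence $\lambda_l$ is bounded. Any cluster point $\lambda$ belongs to $N_\Lambda(g(\bar x))$ and satisfies $\xi=A^T\lambda$. □
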